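# Capped Odds Suffice for Gradient Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Mei et al. (2023) that the stochastic gradient bandit algorithm converges almost surely to the optimal action. The proof covers *every* constant learning rate, and its only external tool is the convergence of nonnegative supermartingales. It rests on one observation: a small power of the odds of any action against the optimal one, *capped at one*, is a supermartingale regardless of the other actions. The same one-step estimate also gives an $O(1/t)$ bound on the expected sub-optimality of the last iterate, with an explicit constant, for a range of learning rates that includes the original one.

## 1. Introduction

The gradient bandit algorithm (Sutton & Barto, 2018, Section 2.8) runs stochastic gradient ascent on a softmax policy, with no separate mechanism for exploration. Mei et al. (2023, Theorem 5.1) proved that it nevertheless finds the optimal action almost surely with a small constant learning rate. Their proof first uses non-uniform smoothness and a growth condition on the noise to obtain convergence to some deterministic policy. It then excludes sub-optimal limits through a Freedman-type inequality and a case analysis of which actions are sampled infinitely often. The update itself is a single line, which prompts the question:

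> *Can global convergence be read off from the first two moments of one update?*

We show that it can. Table 1 compares the argument with earlier ones.

| Reference | Learning rate | Route to almost sure convergence |
|---|---|---|
| Mei et al. (2023) | $O(K^{-3/2})$ | Smoothness, growth condition, concentration, case analysis |
| Mei et al. (2024) | Any | Concentration, sampling counts, recursion over actions |
| Robertson et al. (2025) | Any | Infinite exploration, elimination of actions |
| Liu et al. (2026) | Any | Infinite exploration, divergence of the optimal logit, barrier lemma |
| Jia & Ouyang (2026) | $O(1/K)$ | Product potential coupling all actions |
| Jia & Ouyang (2026) | Any (diffusion only) | Triangular system of drift inequalities |
| **This paper** | **Any** | **One scalar supermartingale per action** |

*Table 1. Convergence proofs for $K$ actions. Dependence on reward gaps is suppressed.*

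Mei et al. (2024) removed the restriction on the learning rate. Robertson et al. (2025) also handled ties and finite-horizon Markov decision processes. Liu et al. (2026), working in a multi-environment model, replaced the successive elimination of actions by a barrier that does not rank them. On the quantitative side, Baudry et al. (2025) showed that the learning rate must scale inversely with $K$ to avoid polynomial regret. Lattimore (2026) proved regret bounds for horizon-dependent learning rates.

The closest work is that of Jia & Ouyang (2026). For small learning rates they introduce a product potential, which gives convergence and logarithmic regret in both a diffusion model and discrete time. For arbitrary learning rates they analyze the diffusion through fractional powers of the odds. There, the drift bound for each action carries an error term involving all worse actions.

We borrow several ingredients. The fractional odds, and the product potential that we use for the rate only, are those of Jia & Ouyang. The drift identity (4) below appears in Lattimore (2026). Conservation of the sum of the logits is standard (Agarwal et al., 2021). Bengio et al. (2026, Appendix A) use it for the exact gradient flow as we do, to turn lower bounds on all logits into upper bounds.

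Our contribution has two parts.

- Capping the odds removes the error terms, so each action can be treated separately. The convergence proof then needs no concentration inequality, exploration lemma, ordering of actions, or potential that couples them.
- The same scalar estimate verifies the product potential in a few lines. Capping then turns that potential into an $O(1/t)$ bound for the *last iterate*.

Our rate constant differs from the one in Mei et al. (2023, Theorem 5.5), whose derivation has a gap. Remark 5.3 explains this.

Section 2 gives the setting and Section 3 the one-step estimate. Section 4 constructs the supermartingales, and Section 5 draws the convergence results from them. Section 6 covers baselines and Section 7 concludes. Appendix A contains the complete proofs.

## 2. The Gradient Bandit Algorithm

There are $K\ge 2$ actions. Action $a\in[K]$ yields a reward drawn from a distribution $P_a$ on $[-R_{\max},R_{\max}]$ with mean $r(a)$.

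**Assumption 2.1** (Unique optimal action). The vector $r$ has a unique maximizer $a^*$.

Write $\Delta_a:=r(a^*)-r(a)$ and $\Delta:=\min_{a\ne a^*}\Delta_a>0$.

**Remark 2.2.** Mei et al. (2023) assume more, namely that $\Delta_0:=\min_{a\neq b}|r(a)-r(b)|>0$. Note that $\Delta_0\le\Delta$.

> **Algorithm 1** (Gradient bandit)
>
> **Input:** logits $\theta_1\in\mathbb R^K$ and a learning rate $\eta>0$.
>
> For $t=1,2,\dots$:
> 1. Set $\pi_t(a)=e^{\theta_t(a)}/\sum_b e^{\theta_t(b)}$.
> 2. Draw $a_t\sim\pi_t$ and $R_t\sim P_{a_t}$.
> 3. Set $\theta_{t+1}=\theta_t+\xi_t$, where $\xi_t(a)=\eta\,\big(\mathbb I\{a_t=a\}-\pi_t(a)\big)R_t$.

Let $\mathbb E_t$ denote expectation given the history before round $t$. We use the notation

$$
p_t:=\pi_t(a^*),\qquad q_t:=1-p_t,\qquad \delta_t:=r(a^*)-\pi_t^\top r,\qquad \kappa:=\eta\Delta/2 .
$$

The *odds* of an action $a\ne a^*$ are

$$
\rho_t(a):=\pi_t(a)/p_t=e^{\theta_t(a)-\theta_t(a^*)} .
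$$

Dividing the rewards by $R_{\max}$ and multiplying $\eta$ by $R_{\max}$ leaves the iterates unchanged. **In Proposition 2.3, Sections 3 and 4, and all proofs, we therefore take $R_{\max}=1$.** Then $\Delta_a\le2$ and $\Delta q_t\le\delta_t\le 2q_t$.

The next proposition lists everything we use about the update.

**Proposition 2.3** (Moments of one update). For all $t$ and $a$, we have $|\xi_t(a)|\le\eta$ and

$$
\mathbb E_t[\xi_t(a)]=\eta\,\pi_t(a)(\delta_t-\Delta_a),\qquad 
\mathbb E_t[\xi_t(a)^2]\le\eta^2\pi_t(a)(1-\pi_t(a)), \tag{1}
$$

$$
\mathbb E_t|\xi_t(a)|\le 2\eta\,\pi_t(a), \tag{2}
$$

$$
\sum_{b\in[K]}\xi_t(b)=0. \tag{3}
$$

## 3. Preliminary Analysis of the Odds

Our goal is to show that $\rho_t(a)\to0$ for every $a\ne a^*$. By (1), the drift of $\log\rho_t(a)$ is

$$
\mathbb E_t[\xi_t(a)-\xi_t(a^*)]=-\eta\,\big[(p_t-\pi_t(a))\,\delta_t+\pi_t(a)\,\Delta_a\big]. \tag{4}
$$

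When $\rho_t(a)\le 1$, both terms in the bracket are nonnegative, and together they are at least $\Delta p_tq_t$. The second moment of the step is then also $O(p_tq_t)$. A small enough power of the odds therefore contracts in expectation, however large $\eta$ is.

**Lemma 3.1** (One-step contraction). Let $0<\lambda\le\Delta/(8\eta)$. Suppose that either

- $Y=-\xi_t(a^*)$, or
- $Y=\xi_t(a)-\xi_t(a^*)$, where $a\ne a^*$ and $\rho_t(a)\le1$.

Then $\mathbb E_t[e^{\lambda Y}]\le 1-\lambda\kappa\,p_tq_t$.

The restriction $\rho_t(a)\le1$ cannot simply be dropped. A mediocre action that is ahead of $a^*$ can increase its lead at the expense of still worse actions. This is why it is natural to eliminate actions from the worst upwards, and the next section shows how to avoid doing so.

## 4. New Analysis: Capping Decouples the Actions

### 4.1 Capped Odds: One Supermartingale per Action

Lemma 3.1 gives no information when the odds exceed one. In that case, however, the capped odds already take their largest possible value, so they cannot increase.

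**Lemma 4.1** (Capped odds). Let $\eta>0$ be arbitrary and set $\lambda:=\min\{1,\Delta/(8\eta)\}$. Then

$$
U_t:=e^{-\lambda\theta_t(a^*)}\qquad\text{and}\qquad M_t(a):=\min\{1,\rho_t(a)^\lambda\}\quad(a\ne a^*)
$$

are supermartingales. Almost surely, they converge to finite limits and

$$
\sum_{t\ge1}U_t\,p_tq_t<\infty,\qquad\quad
\sum_{t:\ \rho_t(a)\le1} q_t\,|\xi_t(a)|<\infty\quad\text{for all }a\ne a^*. \tag{5}
$$

This lemma is all that almost sure convergence requires.

### 4.2 Plateaus: Finite Expected Duration

For the rate, we must also bound the time spent on the *plateau* $\{q_t>1/2\}$. We use the potential of Jia & Ouyang (2026), in the form

$$
V_t:=\prod_{a\ne a^*}\big(1+\beta\rho_t(a)\big),\qquad \beta:=12/\Delta .
$$

**Lemma 4.2** (Plateau time). If $\eta\le\Delta/(8K)$, then

$$
\sum_{t\ge1}\Pr(q_t>1/2)\le \frac{2(V_1-1)}{\kappa}.
$$

For the diffusion, Jia & Ouyang control this product by expanding it over all subsets of actions and cancelling terms between adjacent subset sizes. We instead use (3) to factor $V_{t+1}/V_t$ in two ways, one for the plateau and one for its complement. The AM–GM inequality then lets us treat the factors one at a time.

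## 5. Global Convergence Results

### 5.1 Almost Sure Convergence

**Theorem 5.1** (Global convergence). Under Assumption 2.1, for every $\eta>0$ and every $\theta_1\in\mathbb R^K$, Algorithm 1 satisfies

$$
\pi_t(a^*)\to1\quad\text{almost surely.}
$$

In particular, $\inf_{t\ge1}\pi_t(a^*)>0$ almost surely.

The idea is as follows. If some capped odds have a positive limit, then $q_t$ stays away from zero. Each action then either keeps up with $a^*$, whose logit is bounded below, or falls behind and by (5) has a logit that moves only a finite distance. So all logits are bounded below. Their sum is fixed, so they are bounded, which contradicts the first part of (5). Appendix A.1 gives the details.

### 5.2 Last-Iterate Rate

**Theorem 5.2** (Rate and regret). Under Assumption 2.1, let $0<\eta\le\Delta/(8KR_{\max}^2)$ and $\theta_1\in\mathbb R^K$, and define

$$
C:=\frac{16R_{\max}}{\eta\,\Delta}\prod_{a\ne a^*}\left(1+\frac{12R_{\max}}{\Delta}\cdot\frac{\pi_1(a)}{\pi_1(a^*)}\right).
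$$

Then, for all $T\ge1$,

$$
\mathbb E[\delta_T]\le\frac CT,\qquad 
\mathbb E\Big[\sum_{t=1}^T\delta_t\Big]\le\min\Big\{\sqrt{8R_{\max}CT},\ C(1+\log T)\Big\}.
$$

The learning rate $\eta=\Delta_0^2/(40K^{3/2}R_{\max}^3)$ of Mei et al. (2023) meets the hypothesis, because $\Delta_0\le\Delta\le 2R_{\max}$. As in the regret bound of Jia & Ouyang, the constant is exponential in $K$ under uniform initialization. The proof is in Appendix A.2.

**Remark 5.3** (The constant). Mei et al. (2023, Theorem 5.5) state the rate with the constant $2/(\eta\,\mathbb E[c^2])$, where $c:=\inf_t p_t$. We do not prove that formula. Its derivation replaces $\mathbb E[c^2\delta_t^2]$ by $\mathbb E[c^2]\,\mathbb E[\delta_t^2]$, although $c$ and $\delta_t$ depend on the same trajectory. Baudry et al. (2025) pointed out that the argument has a gap; see also Lattimore (2026).

The formula is in fact false if $\theta_1$ may be random, as it may in the appendix of Mei et al. (2023). Take $K=2$ and $a^*=1$, and let $\theta_1$ be $(0,0)$ or $(0,N)$ with equal probability. By Theorem 5.1, the first case keeps $\mathbb E[c^2]$ above a positive number independent of $N$. The logit gap moves by at most $2\eta R_{\max}$ per round, so the second case forces $\mathbb E[\delta_t]\ge\Delta/4$ for all $t\le N/(2\eta R_{\max})$. This contradicts the formula for large $N$.

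Our theorems extend to random $\theta_1$ by conditioning, with $C$ replaced by $\mathbb E[C]$.

## 6. Adding a Baseline

Suppose that the update uses $R_t-B_t$ in place of $R_t$, where $B_t$ is determined before round $t$ and $|R_t-B_t|\le\bar R_{\max}$. Since $\mathbb E_t[(\mathbb I\{a_t=a\}-\pi_t(a))B_t]=0$, the mean update is unchanged. Also $|r(a)-B_t|\le\bar R_{\max}$ for every $a$, so $\Delta_a\le2\bar R_{\max}$.

After rescaling by $\bar R_{\max}$, Proposition 2.3 and the bound $\Delta_a\le 2$ therefore still hold. The proofs use nothing else about the update, so Theorems 5.1 and 5.2 hold with $\bar R_{\max}$ in place of $R_{\max}$.

## 7. Conclusions

Global convergence of the gradient bandit algorithm follows from a two-moment estimate, a cap on the odds, and conservation of the sum of the logits. Used with a small exponent, the estimate gives almost sure convergence at every constant learning rate. Used with exponents $1$ and $K$, it gives the $O(1/t)$ rate. Our argument does not cover several optimal actions or Markov decision processes, and it would be interesting to know whether capping shortens those analyses too.

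## A. Proofs for Algorithm 1

Recall that $R_{\max}=1$ and $\kappa=\eta\Delta/2$.

**Proof of Proposition 2.3.** We have $\mathbb E_t[\mathbb I\{a_t=a\}R_t]=\pi_t(a)r(a)$ and $\mathbb E_t[R_t]=\pi_t^\top r$, which gives the mean. The three upper bounds follow from $|\xi_t(a)|\le\eta\,|\mathbb I\{a_t=a\}-\pi_t(a)|$. Identity (3) holds because the indicators and the probabilities both sum to one. ∎

**Proof of Lemma 3.1.** In both cases we claim that

$$
\mathbb E_t[Y]\le-\eta\Delta\,p_tq_t,\qquad \mathbb E_t[Y^2]\le4\eta^2p_tq_t .
$$

For $Y=-\xi_t(a^*)$, this follows from (1) and $\delta_t\ge\Delta q_t$.

For $Y=\xi_t(a)-\xi_t(a^*)$, the mean bound follows from (4), because $p_t-\pi_t(a)\ge0$ and both $\delta_t$ and $\Delta_a$ are at least $\Delta q_t$. Next, $\pi_t(a)\le\min\{p_t,q_t\}\le 1/2$, so $\pi_t(a)(1-\pi_t(a))\le p_tq_t$. The second-moment bound now follows from (1) and $(x-y)^2\le2x^2+2y^2$.

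Finally, $|\lambda Y|\le2\lambda\eta\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Since $4\lambda\eta\le\Delta/2$,

$$
\mathbb E_t[e^{\lambda Y}]\le1-\lambda\eta\,(\Delta-4\lambda\eta)\,p_tq_t\le1-\lambda\kappa\,p_tq_t. \qquad∎
$$

**Proof of Lemma 4.1.** We have

$$
\mathbb E_t[U_{t+1}]\le U_t-\lambda\kappa\,U_tp_tq_t,\qquad
\mathbb E_t[M_{t+1}(a)]\le M_t(a)-\lambda\kappa\,q_t\pi_t(a)\,\mathbb I\{\rho_t(a)\le1\}.
$$

The first inequality is Lemma 3.1. For the second, if $\rho_t(a)>1$ then $M_{t+1}(a)\le1=M_t(a)$. If $\rho_t(a)\le 1$, then Lemma 3.1 gives

$$
\mathbb E_t[M_{t+1}(a)]\le\mathbb E_t[\rho_{t+1}(a)^\lambda]\le M_t(a)-\lambda\kappa\,q_t\,p_t\rho_t(a)^\lambda ,
$$

and $p_t\rho_t(a)^\lambda\ge p_t\rho_t(a)=\pi_t(a)$ because $\lambda\le1$.

By Theorem B.1, these processes converge almost surely to finite limits, and the subtracted terms have summable expectations. By (2), the expectations remain summable when the factor $\pi_t(a)$ is replaced by $|\xi_t(a)|$. Both sums in (5) thus have finite expectation, and so are finite almost surely. ∎

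### A.1 Proof of Theorem 5.1

Fix a trajectory on which the conclusions of Lemma 4.1 hold. Suppose that $\lim_t M_t(b)>0$ for some $b\ne a^*$. Then $\inf_t\rho_t(b)>0$. Since $q_t/p_t\ge\rho_t(b)$, we also have $\inf_t q_t>0$.

Every logit is then bounded below:

- The logit $\theta_t(a^*)$ is bounded below because $U_t$ has a finite limit.
- If $\lim_t M_t(a)>0$, then $\theta_t(a)=\theta_t(a^*)+\log\rho_t(a)$ is bounded below.
- If $\lim_t M_t(a)=0$, then $\rho_t(a)\le1$ for all large $t$. By (5) and $\inf_tq_t>0$, we get $\sum_t|\xi_t(a)|<\infty$, so $\theta_t(a)$ converges.

By (3), the sum of the logits is constant, so they are also bounded above. Hence $\inf_tU_tp_tq_t>0$, which contradicts (5).

Therefore $\rho_t(a)\to0$ for all $a\ne a^*$, and $p_t=\big(1+\sum_{a\ne a^*}\rho_t(a)\big)^{-1}\to1$. A positive sequence with limit one has a positive infimum. ∎

### A.2 Proof of Theorem 5.2

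Throughout this subsection $\eta\le\Delta/(8K)$, so Lemma 3.1 applies with both $\lambda=K$ and $\lambda=1$.

**Proof of Lemma 4.2.** Fix $t$ and put $w_a:=\beta\rho_t(a)/(1+\beta\rho_t(a))\in(0,1)$, so that $(1-w_a)\pi_t(a)=w_ap_t/\beta$. Then

$$
\frac{V_{t+1}}{V_t}=1\cdot\prod_{a\ne a^*}\Big[(1-w_a)+w_a\,e^{\xi_t(a)-\xi_t(a^*)}\Big]. \tag{6}
$$

Taking $e^{\xi_t(a)}$ out of each bracket and using (3), we also get

$$
\frac{V_{t+1}}{V_t}=e^{-\xi_t(a^*)}\cdot\prod_{a\ne a^*}\Big[(1-w_a)\,e^{-\xi_t(a)}+w_a\,e^{-\xi_t(a^*)}\Big]. \tag{7}
$$

Each right-hand side is a product of $K$ positive factors $z_a$, where $z_{a^*}$ denotes the leading one. By AM–GM, $V_{t+1}/V_t\le\frac1K\sum_{a\in[K]}z_a^K$.

*First case: $q_t\le1/2$.* Use (6). All odds are at most one, so convexity of $z\mapsto z^K$ and Lemma 3.1 give, for $a\neq a^*$,

$$
\mathbb E_t[z_a^K]\le(1-w_a)+w_a\,\mathbb E_t\big[e^{K(\xi_t(a)-\xi_t(a^*))}\big]\le1 .
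$$

Hence $\mathbb E_t[V_{t+1}]\le V_t$.

*Second case: $q_t>1/2$.* Use (7). Lemma 3.1 gives $\mathbb E_t[z_{a^*}^K]\le1-K\kappa p_t/2$. For $a\ne a^*$, we combine (1), $K\eta\le1$ and $e^x\le1+x+x^2$ to obtain

$$
\mathbb E_t[e^{-K\xi_t(a)}]\le1+2K\eta\,\pi_t(a)+K^2\eta^2\pi_t(a)\le 1+3K\eta\,\pi_t(a).
$$

By convexity again,

$$
\mathbb E_t[z_a^K]\le1+3K\eta\,(1-w_a)\pi_t(a)-\frac{K\kappa}{2}\,w_ap_t
=1+Kw_ap_t\Big(\frac{3\eta}{\beta}-\frac{\kappa}{2}\Big)=1 .
$$

Hence $\mathbb E_t[V_{t+1}]\le V_t(1-\kappa p_t/2)\le V_t-\kappa/2$, where the last step uses $V_t\ge1+\sum_{a\ne a^*}\rho_t(a)=1/p_t$.

The two cases give $\mathbb E_t[V_{t+1}]\le V_t-\frac\kappa2\,\mathbb I\{q_t>1/2\}$. Now apply Theorem B.1 to $V_t-1\ge0$. ∎

**Proof of Theorem 5.2.** Consider the capped total odds $X_t:=\min\{1,q_t/p_t\}$. Put $m_t:=\mathbb E[X_t]>0$ and $f_t:=\Pr(q_t>1/2)$.

If $q_t>1/2$, then $X_{t+1}\le1=X_t$. If $q_t\le1/2$, then $X_t=\sum_{a\ne a^*}\rho_t(a)\le 1$, and Lemma 3.1 with $\lambda=1$ gives

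$$
\mathbb E_t[X_{t+1}]\le X_t(1-\kappa p_tq_t)=X_t-\kappa p_t^2X_t^2\le X_t-\frac\kappa4X_t^2 .
$$

Since $\mathbb E[X_t\,\mathbb I\{q_t\le1/2\}]=m_t-f_t$, Jensen's inequality yields

$$
m_t-m_{t+1}\ge\frac\kappa4\,(m_t-f_t)^2 .
$$

In particular, $m_t$ is nonincreasing. For $t<T$ it follows that

$$
\frac1{m_{t+1}}-\frac1{m_t}\ \ge\ \frac{m_t-m_{t+1}}{m_t^2}\ \ge\ \frac\kappa4\Big(1-\frac{f_t}{m_t}\Big)^2\ \ge\ \frac\kappa4-\frac{\kappa f_t}{2m_T}.
$$

Sum over $t<T$, and use Lemma 4.2 together with $1/m_1\ge1\ge\kappa/4$. This gives

$$
\frac1{m_T}\ge\frac{\kappa T}{4}-\frac{V_1-1}{m_T},\qquad\text{that is,}\qquad m_T\le\frac{4V_1}{\kappa T}.
$$

Since $\delta_T\le2q_T\le2X_T$, we obtain $\mathbb E[\delta_T]\le16V_1/(\eta\Delta T)$. Undoing the rescaling gives $\mathbb E[\delta_T]\le C/T$.

For the regret, sum the two bounds $\mathbb E[\delta_t]\le C/t$ and $\mathbb E[\delta_t]\le\min\{2R_{\max},C/t\}\le\sqrt{2R_{\max}C/t}$ over $t\le T$. ∎

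## B. Supporting Result

**Theorem B.1** (Nonnegative supermartingales). Let $Z_t\ge0$ and $D_t\ge0$ be adapted processes with $\mathbb E[Z_1]<\infty$ and $\mathbb E_t[Z_{t+1}]\le Z_t-D_t$ for all $t\ge1$. Then $Z_t$ converges almost surely to a finite limit, and $\sum_{t\ge1}\mathbb E[D_t]\le\mathbb E[Z_1]$.

The convergence is Doob's theorem (Williams, 1991, Chapter 11). The inequality follows by taking expectations and telescoping.
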